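# Lipschitz optimality of random Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel has many representations as an average of random features. The Lipschitz constant of its canonical feature map does not depend on the representation, but the Lipschitz constants of the features do. We ask whether random Fourier features minimize the mean square Lipschitz constant among all representations of a shift-invariant kernel on $\mathbb R^d$, and we answer this question for every $\ell_p$ norm on the inputs. The largest factor by which another representation can improve on them is exactly $\sqrt2\,d^{1/p-1/2}$ for $1\le p\le2$, and is of order $\min(p,\log d)$ for $2\le p\le\infty$. It is therefore bounded independently of the dimension if and only if $2\le p<\infty$. The upper bound comes from a new inequality for the Fourier transform of Lipschitz functions, which replaces the factor $d^{1/2-1/p}$ given by Parseval's identity with $\min(p,\log d)$. The logarithm is attained by the signed distance to a checkerboard. We then treat feature maps of any finite width. For Gaussian kernels and $p\ge2$, random Fourier features are within a factor $10$ of the best unbiased feature map at every width.

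## 1. Introduction

The Lipschitz constant of a model bounds its response to the worst perturbation of a given size. It depends on the norm in which perturbations are measured. For adversarial examples this is often the $\ell_\infty$ norm on a space of high dimension [5], and the dependence on the dimension is then the main issue.

For kernel methods, the relevant quantity is the Lipschitz constant of the feature map $\varphi_k:x\mapsto k(x,\cdot)$. Fiedler [4] bounded it for integral kernels

$$k(x,y)=\int_\Omega\phi(\omega,x)\,\phi(\omega,y)\,dP(\omega)$$

whose features $\phi(\omega,\cdot)$ are uniformly Lipschitz. Reverdi, Zhang, Gamboa and Gratton [11] assumed only that $F(\omega)=\operatorname{Lip}(\phi(\omega,\cdot))$ is square integrable. They showed that $\operatorname{Lip}(\varphi_k)\le\|F\|_{L^2(P)}$, and they computed $\operatorname{Lip}(\varphi_k)$ exactly when the features are differentiable.

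The exact constant depends on the kernel alone, whereas $\|F\|_{L^2(P)}$ depends on the representation. The latter matters when the integral is replaced by finitely many samples. For a shift-invariant kernel the usual choice, also made in [11], is the random Fourier representation of Rahimi and Recht [10]. *Is there another representation of the same kernel whose features have much smaller Lipschitz constants?*

Representations have been compared for other purposes. Sutherland and Schneider [16] compare two forms of Fourier features by their approximation error. Sriperumbudur and Szabó [15] give uniform rates for the kernel and its derivatives, and Avron et al. [2] change the sampling law to improve spectral approximation. Sernau, Bonacina and Saurous [14] compare all representations by their variance after importance sampling. We know of no comparison by Lipschitz constants. Parseval's identity settles the Euclidean case, but for the $\ell_\infty$ norm it leaves room for an improvement by a factor $\sqrt d$.

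Section 2 defines the cost of a representation and states our main tool, a weighted $L^2$ bound for the Fourier transform of a Lipschitz function. Section 3 uses it to answer the question. The largest possible improvement over Fourier features is

$$\sqrt2\,d^{1/p-1/2}\quad(1\le p\le2),\qquad\qquad\text{of order }\min(p,2+\log d)\quad(2\le p\le\infty).$$

Section 4 gives the consequences for feature maps of finite width. Section 5 raises a question about other norms, and Section 6 summarizes the results. The proofs are in Appendix C.

**Notations**: The input space carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. When $\|\cdot\|=\|\cdot\|_p$, the conjugate exponent is $q$, and we set

$$M_{p,d}=\min(p,\,2+\log d).$$

Lipschitz constants refer to $\|\cdot\|$ on the inputs and to the Hilbert norm on the outputs. We write $\partial_uf=\langle u,\nabla f\rangle$, $|A|$ for Lebesgue measure, and $\hat f$ for the unitary Fourier transform. The letters $c,C$ denote positive absolute constants that may change from line to line.

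## 2. Lipschitz representations of integral kernels

Section 2.1 introduces the quantity to be minimized. Section 2.2 states the inequality that bounds it from below.

### 2.1. Preliminaries on the cost of a representation

**Definition 2.1 (Cost).** Let $k$ be a positive definite kernel on a separable normed space $E$. An *unbiased feature map of width $N$* is a random continuous map $\theta:E\to\mathbb R^N$ such that $\mathbb E\langle\theta(x),\theta(y)\rangle=k(x,y)$ for all $x,y$. Its *cost* is $(\mathbb E\operatorname{Lip}(\theta)^2)^{1/2}$. We denote by $\Lambda_N(k)$ the infimum of these costs, with $\inf\emptyset=+\infty$. A *representation* is an unbiased feature map $\phi$ of width one, and $\Lambda(k)=\Lambda_1(k)$.

Thus $\Lambda(k)$ is the best bound on $\operatorname{Lip}(\varphi_k)$ that [11, Proposition 2.4] can give. It is finite exactly when some representation satisfies assumption (i) of [11, Theorem 2.5]. We do not require the features to be stationary, or the coordinates of $\theta$ to be independent.

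Independent copies $\phi_1,\dots,\phi_N$ of a representation give the usual random feature map $\theta_N=N^{-1/2}(\phi_1,\dots,\phi_N)$.

**Proposition 2.2.** *For every $N\ge1$,*

$$\max\Big(\operatorname{Lip}(\varphi_k),\frac{\Lambda(k)}{\sqrt N}\Big)\le\Lambda_N(k)\le\Lambda(k).$$

*For every $L>\Lambda(k)$, there is a representation whose features are almost surely $L$-Lipschitz. For this representation, $\operatorname{Lip}(\theta_N)\le L$ almost surely for all $N$.*

The proof is in Appendix C.1. By the second assertion, $\Lambda(k)$ is also the best Lipschitz guarantee that independent random features can offer with probability one.

### 2.2. A Fourier inequality for Lipschitz functions

Our inequality applies to norms whose dual is an average of absolute values of linear forms, with some extra integrability.

**Definition 2.3 (Admissible norm).** Let $1<r\le2$ and $K\ge1$. A norm on $\mathbb R^d$ is *$(r,K)$-admissible* if there is a random vector $u\in\mathbb R^d$ such that, for all $w\in\mathbb R^d$,

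$$\|w\|_*\le\mathbb E|\langle u,w\rangle|\qquad\text{and}\qquad\big(\mathbb E|\langle u,w\rangle|^r\big)^{1/r}\le K\|w\|_*.$$

**Proposition 2.4.** *A norm whose dual embeds isometrically in $L^1$ is admissible with $K/(r-1)\le C(2+\log d)$. For $2\le p\le\infty$, the $\ell_p$ norm is admissible with $K/(r-1)\le CM_{p,d}$.*

This follows from a standard change of density and from the embedding of $\ell_q$ by stable variables [3]; see Appendix C.2. The next theorem is the main result of this section.

**Theorem 2.5.** *For an $(r,K)$-admissible norm and every compactly supported Lipschitz function $f:\mathbb R^d\to\mathbb R$,*

$$\int_{\mathbb R^d}\|w\|_*^2\,|\hat f(w)|^2\,dw\le C\Big(\frac K{r-1}\Big)^2\operatorname{Lip}(f)^2\,|\{f\ne0\}|.$$

The proof is in Appendix C.3. We bound $\|w\|_*^2$ by $\mathbb E|\langle u,w\rangle||\langle v,w\rangle|$, where $v$ is an independent copy of $u$. We then split $f$ into pieces whose slopes are at most of order $2^j$ along $u$ and $2^l$ along $v$. The splitting uses infimal convolution on lines, which does not increase the Lipschitz constant in any direction. The pieces turn out to be almost orthogonal in both indices.

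The estimate on the size of each piece is a one-dimensional form of Lipschitz truncation [1]. Decompositions into pieces with controlled gradient and support were used for Sobolev embeddings in [9].

The theorem bounds the Fourier transform of the vector field $\nabla f$, and it matters that this field is a gradient. Let $V$ map the $i$-th of $d$ equal arcs of the circle to the basis vector $e_i$. Then $\|V\|_1=1$ everywhere, but $\|\hat V(n)\|_1\ge2/\pi$ for $|n|\le d/2$. For general $\ell_1^d$-valued fields, the factor $\sqrt d$ therefore cannot be improved.

## 3. Application to continuous and shift-invariant kernels

Let $k(x,y)=\kappa(x-y)$ be a real, continuous, positive definite kernel on $\mathbb R^d$ with $\kappa(0)>0$. By Bochner's theorem, $\kappa(\Delta)=\int e^{i\langle w,\Delta\rangle}d\mu(w)$ for a finite symmetric measure $\mu$. We have

$$\operatorname{Lip}(\varphi_k)^2=\sup_{\|z\|\le1}\int\langle w,z\rangle^2\,d\mu(w).\tag{3.1}$$

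For the Euclidean norm this is [11, Theorem 4.1]. For any norm it follows from the identity $\|\varphi_k(x+tz)-\varphi_k(x)\|^2=\int2(1-\cos t\langle w,z\rangle)\,d\mu$, the bound $2(1-\cos a)\le a^2$, and Fatou's lemma as $t\to0$.

The *Fourier representation* is $\phi(x)=\sqrt{2\kappa(0)}\cos(\langle w,x\rangle+b)$, where $w\sim\mu/\kappa(0)$ and $b$ is independent and uniform on $[0,2\pi]$. We denote its random feature map by $\theta_N^{\mathrm F}$. The cost of this representation is

$$\Lambda_{\mathrm F}(k)=\Big(2\int\|w\|_*^2\,d\mu(w)\Big)^{1/2}.$$

Importance sampling of $w$ leaves this cost unchanged, so a smaller cost requires features of a different shape.

**Theorem 3.1.** *For an $(r,K)$-admissible norm and every kernel $k$ as above,*

$$\Lambda(k)\le\Lambda_{\mathrm F}(k)\le\frac{CK}{r-1}\,\Lambda(k).$$

The proof is in Appendix C.4. For the $\ell_p$ norm, define

$$\mathcal G(p,d)=\sup_k\frac{\Lambda_{\mathrm F}(k)}{\Lambda(k)},$$

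where the supremum is over the kernels as above with $0<\operatorname{Lip}(\varphi_k)<\infty$. The following theorem answers the question of the introduction.

**Theorem 3.2 (Optimality of Fourier features).** *For all $d\ge1$,*

$$\mathcal G(p,d)=\sqrt2\,d^{1/p-1/2}\quad\text{if }1\le p\le2,\qquad\qquad cM_{p,d}\le\mathcal G(p,d)\le CM_{p,d}\quad\text{if }2\le p\le\infty.$$

The proof is in Appendix C.6. The lower bounds come from two examples. In both, $\omega$ is uniform on $[0,2)^d$ and $\phi(\omega,x)=f(x+\omega)$ for a function $f$ of period $2$ in each variable, so the kernel is shift-invariant. Let $\tau(s)=(-1)^{\lfloor s\rfloor}\operatorname{dist}(s,\mathbb Z)$ be the triangle wave.

**Example 1 (Additive kernel).** Take $f(x)=\sum_i\tau(x_i)$. Its gradient has entries $\pm1$, so $\Lambda(k)\le d^{1/q}$. The measure $\mu$ is carried by the coordinate axes, and Parseval's identity gives

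$$\Lambda_{\mathrm F}(k)^2=2\int\|w\|_2^2\,d\mu=2d.$$

Hence $\mathcal G(p,d)\ge\sqrt2\,d^{1/2-1/q}=\sqrt2\,d^{1/p-1/2}$.

**Example 2 (Checkerboard kernel).** Take the signed distance to the walls of a checkerboard,

$$f(x)=(-1)^{\lfloor x_1\rfloor+\dots+\lfloor x_d\rfloor}\min_{1\le i\le d}\operatorname{dist}(x_i,\mathbb Z).$$

These features are a continuous relative of the random binning features of [10]. The next result, proved in Appendix C.5, shows that they are optimal for the $\ell_\infty$ norm. Their logarithmic advantage over Fourier features persists up to width $d^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

**Proposition 3.3.** *Equip $\mathbb R^d$ with the $\ell_\infty$ norm. Let $k$ be the checkerboard kernel, and let $\theta_N$ be built from the features of Example 2. Then, for every $N$,*

$$\operatorname{Lip}(\theta_N)=\operatorname{Lip}(\varphi_k)=\Lambda(k)=1\ \text{ almost surely},\qquad\qquad\mathbb E\operatorname{Lip}(\theta_N^{\mathrm F})\ge c\log\frac d{6N}.$$

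Applying Theorem 3.1 to the random translates of a periodic function gives a statement about Fourier series.

**Corollary 3.4.** *Let $2\le p\le\infty$, and let $f(x)=\sum_{n\in\mathbb Z^d}a_ne^{i\langle n,x\rangle}$ be real and Lipschitz for the $\ell_p$ norm. Then*

$$\Big(\sum_n\|n\|_q^2\,|a_n|^2\Big)^{1/2}\le CM_{p,d}\operatorname{Lip}(f),$$

*and the order of $M_{p,d}$ cannot be improved.*

Indeed, the spectral measure is $\sum_n|a_n|^2\delta_n$, and the examples used for Theorem 3.2 are periodic. In particular, a periodic function that is $1$-Lipschitz for $\ell_\infty$ is within $C(2+\log d)/m$, in normalized $L^2$ norm, of a trigonometric polynomial of total degree $m$.

The content of the corollary is the dependence on $d$. In fixed dimension, the coefficients of any function in $W^{1,2}$ are dominated by those of a $C^1$ function; see [13] and the work of Kislyakov cited there. On the discrete cube the analogue for $p=\infty$ is immediate, because the multiplier is the sum of the discrete derivatives. Uniform approximation in that setting is studied in [8].

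The framework of [11] allows infinite-dimensional inputs, where Bochner's theorem fails. The dimension-free range of Theorem 3.2 restores it for kernels of finite cost.

**Corollary 3.5.** *Let $E=\ell_p$ with $1\le p<\infty$, or $E=c_0$ with $p=\infty$. The following assertion holds if and only if $2\le p<\infty$: every continuous shift-invariant kernel on $E$ with $\Lambda(k)<\infty$ is the Fourier transform of a finite measure $\mu$ on $\ell_q$ with $\int\|w\|_q^2\,d\mu<\infty$.*

Here $\ell_q$ carries the $\sigma$-field generated by the coordinates. The proof is in Appendix C.7.

## 4. Application to finite random features

In this section $\mathbb R^d$ carries the $\ell_p$ norm with $2\le p\le\infty$, and $k$ is a kernel as in Section 3 with $\operatorname{Lip}(\varphi_k)<\infty$. Propositions 2.2 and 2.4 and Theorem 3.1 give a lower bound for all unbiased feature maps:

$$\Lambda_N(k)\ge\max\Big(\operatorname{Lip}(\varphi_k),\ \frac{c\,\Lambda_{\mathrm F}(k)}{M_{p,d}\sqrt N}\Big).\tag{4.1}$$

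Under a symmetry assumption, Fourier features with coupled frequencies match this bound up to the factor $M_{p,d}$. Suppose that $\kappa$ is invariant under a compact group of orthogonal matrices. Draw one frequency $w\sim\mu/\kappa(0)$, and independent uniform group elements $U_j$ and phases $b_j$. Then

$$\theta_N^{\mathrm S}(x)=\sqrt{2\kappa(0)/N}\,\big(\cos(\langle U_jw,x\rangle+b_j)\big)_{j\le N}$$

is unbiased. To approximate the kernel, one concatenates independent normalized copies of this map, which does not increase the cost.

**Theorem 4.1.** *Assume one of the following:*

*(i) $p=\infty$, $\kappa$ is even in each coordinate, and the group consists of the diagonal sign matrices;*

*(ii) $\kappa$ is radial, and the group is the orthogonal group.*

*Then, for every $N$,*

$$\big(\mathbb E\operatorname{Lip}(\theta_N^{\mathrm S})^2\big)^{1/2}\le C\Big(\operatorname{Lip}(\varphi_k)+\frac{\Lambda_{\mathrm F}(k)}{\sqrt N}\Big)\le CM_{p,d}\,\Lambda_N(k).$$

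The proof is in Appendix C.8. In case (i), the width needed for a cost of order $\operatorname{Lip}(\varphi_k)$ is therefore

$$\frac{\int\|w\|_1^2\,d\mu}{\int\|w\|_2^2\,d\mu},$$

up to a factor of order $\log^2d$. This ratio is the effective number of nonzero coordinates of a frequency.

For the standard kernels, the factor $M_{p,d}$ can be removed by a more elementary bound.

**Proposition 4.2.** *Let $\eta_i=\sup_{t>0}(\kappa(0)-\kappa(te_i))/t$. Then $\|\eta\|_q\le2\sqrt{\kappa(0)}\,\Lambda(k)$.*

**Theorem 4.3 (Gaussian kernels).** *Let $\kappa(\Delta)=\exp(-\frac12\Delta^\top\Sigma\Delta)$ with $\Sigma$ positive definite, and let $s_i=\sqrt{\Sigma_{ii}}$. Then, for every $N$,*

$$\big(\mathbb E\operatorname{Lip}(\theta_N^{\mathrm F})^2\big)^{1/2}\le2\sqrt2\operatorname{Lip}(\varphi_k)+\sqrt2\,\frac{\|s\|_q}{\sqrt N}\le10\,\Lambda_N(k).$$

Both results are proved in Appendix C.9.

**Example 3 (Same curvature, different costs).** The Gaussian kernel with $\Sigma=I/d$ and the checkerboard kernel both satisfy $\int ww^\top d\mu=I/d$. By (3.1), their feature maps have the same Lipschitz constant in every norm. For $\ell_\infty$, the checkerboard kernel has $\Lambda_N=1$ at every width, while for the Gaussian kernel $\Lambda_N$ is of order $1+\sqrt{d/N}$.

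**Example 4 (Matérn).** The isotropic Matérn kernel of smoothness $\nu>1$ has a radial profile that does not depend on $d$. Proposition 4.2 gives $\Lambda(k)\ge c_\nu d^{1/q}$, and Hölder's inequality gives $\Lambda_{\mathrm F}(k)\le C_\nu d^{1/q}$. By (3.1), Proposition 2.2 and Theorem 4.1, $\Lambda_N(k)$ is of order $d^{1/2-1/p}(1+\sqrt{d/N})$, with constants depending only on $\nu$.

## 5. An open question on other norms

Examples 1 and 2 suggest two obstructions to the optimality of Fourier features in a general norm. First, the feature $\sum_j\cos(\langle w_j,x\rangle+b_j)$ with independent uniform phases gives a kernel with

$$\frac{\Lambda_{\mathrm F}(k)}{\Lambda(k)}\ge\frac{(\sum_j\|w_j\|_*^2)^{1/2}}{\max_\pm\|\sum_j\pm w_j\|_*}.$$

Second, a subspace isometric to $\ell_\infty^n$ is the range of a projection of norm one. Composing the checkerboard features with this projection gives a ratio at least of order $\log n$.

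The Schatten $p$-norms with $2<p<\infty$ are natural candidates for which neither construction gives an unbounded ratio.

**Open question.** For fixed $2<p<\infty$, is $\sup_k\Lambda_{\mathrm F}(k)/\Lambda(k)$ bounded independently of $n$ when the inputs are $n\times n$ matrices with the Schatten $p$-norm?

## 6. Conclusion

We compared random Fourier features with all other representations of a shift-invariant kernel on $\mathbb R^d$. In mean square Lipschitz constant, they are optimal up to a dimension-free factor for $2\le p<\infty$. They can lose a factor of order $\log d$, and no more, for $p=\infty$, and they can lose a power of $d$ for $p<2$. For $p\ge2$ the same comparison holds at every width for radial kernels, using coupled frequencies. For Gaussian kernels it holds with independent frequencies and an absolute constant. We have not determined the optimal cost at large width for general kernels without symmetry, or on bounded input domains.

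## Appendix A. Notation

| Symbol | Description |
|---|---|
| $\varphi_k$ | Canonical feature map of $k$ |
| $\kappa$, $\mu$ | Profile and spectral measure of a shift-invariant kernel |
| $\Lambda_N(k)$, $\Lambda(k)$ | Least cost at width $N$ and at width one |
| $\Lambda_{\mathrm F}(k)$ | Cost of the Fourier representation |
| $\theta_N^{\mathrm F}$, $\theta_N^{\mathrm S}$ | Fourier feature maps with independent and coupled frequencies |
| $\mathcal G(p,d)$ | Supremum of $\Lambda_{\mathrm F}/\Lambda$ for the $\ell_p$ norm on $\mathbb R^d$ |
| $M_{p,d}$ | $\min(p,2+\log d)$ |
| $\lVert W\rVert_{p\to2}$ | Operator norm of a matrix from $\ell_p$ to $\ell_2$ |

## Appendix B. Background

**B.1. Lipschitz functions.** A Lipschitz function $f$ on $\mathbb R^d$ is differentiable almost everywhere, and $\nabla f=0$ almost everywhere on $\{f=0\}$. The number $\|\partial_zf\|_\infty$ is the least $L$ such that $|f(x+tz)-f(x)|\le L|t|$ for all $x,t$. Hence

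$$\operatorname{Lip}(f)=\sup_{\|z\|\le1}\|\partial_zf\|_\infty=\operatorname{ess\,sup}\|\nabla f\|_*.$$

**B.2. Harmonic analysis on the line** [7]. Let $h\in L^1(\mathbb R)$ and $\lambda>0$. The union of the intervals on which the mean of $|h|$ exceeds $\lambda$ has measure at most $2\|h\|_{L^1}/\lambda$.

The Hilbert transform is bounded on $L^4(\mathbb R)$. By Fubini's theorem, the Fourier multiplier $\operatorname{sign}\langle u,w\rangle$ is bounded on $L^4(\mathbb R^d)$, with a norm that depends on neither $u$ nor $d$.

**B.3. Stable laws** [12, Example 25.10]. Let $1<q\le2$, and let $\zeta$ have characteristic function $e^{-|t|^q}$. For $0<a<q$,

$$\mathbb E|\zeta|^a=\frac{2^a\,\Gamma(\frac{1+a}2)\,\Gamma(1-\frac aq)}{\sqrt\pi\,\Gamma(1-\frac a2)}.$$

If the $\zeta_i$ are independent copies of $\zeta$, then $\sum_iw_i\zeta_i$ has the law of $\|w\|_q\zeta$.

**B.4. Gaussian matrices.** Let $G$ have $N$ independent rows distributed as $w\sim\mathcal N(0,\Sigma)$. Set $\sigma^2=\sup_{\|z\|_p\le1}z^\top\Sigma z$ and $s_i=\sqrt{\Sigma_{ii}}$. The Chevet–Gordon inequality [6] states that

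$$\mathbb E\|G\|_{p\to2}\le\sigma\sqrt N+\mathbb E\|w\|_q.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_{p\to2}\le\sigma^2$. If $p\ge2$, Jensen's inequality gives $\mathbb E\|w\|_q\le\|s\|_q$. Therefore

$$\big(\mathbb E\|G\|_{p\to2}^2\big)^{1/2}\le2\sigma\sqrt N+\|s\|_q\qquad(p\ge2).\tag{B.1}$$

## Appendix C. Proofs

### C.1. Proof of Proposition 2.2

If $\theta$ is unbiased, then $\|\varphi_k(x)-\varphi_k(y)\|^2=\mathbb E\|\theta(x)-\theta(y)\|_2^2$. Hence $\operatorname{Lip}(\varphi_k)\le\Lambda_N$. A uniformly chosen coordinate of $\theta$, multiplied by $\sqrt N$, is a representation, so $\Lambda\le\sqrt N\Lambda_N$. Padding a representation with zeros gives $\Lambda_N\le\Lambda$.

Let $L>\Lambda(k)$. Choose a representation $\phi$ on $(\Omega,P)$ with $\varepsilon=L^2-\mathbb E\operatorname{Lip}(\phi)^2>0$, and put $h=(\operatorname{Lip}(\phi)^2+\varepsilon)^{1/2}/L$. Then $h^2\,dP$ is a probability measure. Under this measure, $\phi/h$ is a representation of $k$ with $L$-Lipschitz features. Finally, $\operatorname{Lip}(\theta_N)^2\le N^{-1}\sum_j\operatorname{Lip}(\phi_j)^2$. ∎

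### C.2. Proof of Proposition 2.4

If the dual norm embeds in $L^1$, then $\|w\|_*=\int|\langle v,w\rangle|\,d\nu(v)$ for a finite measure $\nu$ on the unit sphere. Let $b_1,\dots,b_d$ be an Auerbach basis for $\|\cdot\|_*$. This means that $\|b_i\|_*=1$ and that the coordinates of any $w$ in this basis are bounded by $\|w\|_*$.

The function $h(v)=d^{-1}\sum_i|\langle v,b_i\rangle|$ is a positive probability density with respect to $\nu$. Draw $v\sim h\,d\nu$ and set $u=v/h(v)$. Then

$$\mathbb E|\langle u,w\rangle|=\|w\|_*,\qquad|\langle u,w\rangle|\le d\|w\|_*.$$

We may therefore take $K=d^{(r-1)/r}$. For $r=1+1/(2+\log d)$ this is at most $e$, which proves the first assertion. In particular it covers $p=\infty$.

Now let $2\le p<\infty$. With the variables of B.3, set $u=(\zeta_i)_{i\le d}/\mathbb E|\zeta|$. Then $\mathbb E|\langle u,w\rangle|=\|w\|_q$, so the first assertion applies.

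To obtain the bound $Cp$, take $r=(1+q)/2\le3/2$. We have $1-1/q=1/p$ and $1-r/q=1/(2p)$, and $x\Gamma(x)$ is bounded above and below on $(0,1]$. By B.3, both $\mathbb E|\zeta|$ and $\mathbb E|\zeta|^r$ lie between $cp$ and $Cp$. Thus $K=(\mathbb E|\zeta|^r)^{1/r}/\mathbb E|\zeta|\le C$, while $1/(r-1)=2(p-1)$. ∎

### C.3. Proof of Theorem 2.5

The first lemma splits a function according to its slope in one direction.

**Lemma C.1.** *Let $f\ge0$ be Lipschitz with compact support, and let $u\in\mathbb R^d$. Define*

$$T_\lambda f(x)=\inf_{t\in\mathbb R}\big(f(x+tu)+\lambda|t|\big),\qquad D_0^uf=T_1f,\qquad D_j^uf=T_{2^j}f-T_{2^{j-1}}f\quad(j\ge1).$$

*Then $0\le D_j^uf\le f$, only finitely many of these functions are nonzero, and their sum is $f$. Moreover:*

*(a) $\|\partial_uD_j^uf\|_\infty\le2^{j+1}$;*

*(b) $\|\partial_zD_j^uf\|_\infty\le2\|\partial_zf\|_\infty$ for every $z$, and hence $\operatorname{Lip}(D_j^uf)\le2\operatorname{Lip}(f)$;*

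*(c) if $u$ is the random vector of Definition 2.3 and $K\operatorname{Lip}(f)\le1/2$, then for every $j\ge0$,*

$$\mathbb E\,|\{D_j^uf\ne0\}|\le2\cdot2^{-jr}\,|\{f\ne0\}|.$$

*Proof.* We have $0\le T_\lambda f\le f$, and $T_\lambda f$ is nondecreasing in $\lambda$. It equals $f$ once $\lambda\ge\|\partial_uf\|_\infty$. This gives the first assertions.

The triangle inequality gives $\|\partial_uT_\lambda f\|_\infty\le\lambda$, which implies (a). The function $T_\lambda f$ is an infimum of translates of $f$ plus constants. Thus $\|\partial_zT_\lambda f\|_\infty\le\|\partial_zf\|_\infty$, which implies (b).

Assertion (c) is clear for $j=0$. Let $j\ge1$ and $\lambda=2^{j-1}$. If $D_j^uf(x)\ne0$, then $T_\lambda f(x)<f(x)$. So $u\neq0$, and $|f(x+tu)-f(x)|>\lambda|t|$ for some $t\ne0$. By Jensen's inequality, the mean of $|\partial_uf|^r$ on the segment from $x$ to $x+tu$ exceeds $\lambda^r$. Applying B.2 on each line parallel to $u$, and then Fubini's theorem, we obtain

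$$|\{D_j^uf\ne0\}|\le2\lambda^{-r}\int|\langle u,\nabla f(x)\rangle|^r\,dx.$$

By admissibility and B.1, the expectation of the integral is at most

$$(K\operatorname{Lip}(f))^r\,|\{f\ne0\}|\le2^{-r}|\{f\ne0\}|.$$

This proves (c). ∎

The second lemma is the almost orthogonality estimate.

**Lemma C.2.** *Let $u,v\in\mathbb R^d$. Let $f=\sum_{j,l\ge0}f_{j,l}$ be a finite sum of real, compactly supported Lipschitz functions such that $\|\partial_uf_{j,l}\|_\infty\le4\cdot2^j$ and $\|\partial_vf_{j,l}\|_\infty\le4\cdot2^l$. Then*

$$\int|\langle u,w\rangle|\,|\langle v,w\rangle|\,|\hat f(w)|^2\,dw\le C\sum_{j,l}2^{j+l}\,|\{f_{j,l}\ne0\}|.$$

*Proof.* For real, compactly supported Lipschitz functions $g,h$, consider the symmetric bilinear form

$$B(g,h)=\int|\langle u,w\rangle|\,|\langle v,w\rangle|\,\hat g(w)\,\overline{\hat h(w)}\,dw.$$

Let $H$ be the Fourier multiplier $\operatorname{sign}\langle u,w\rangle\operatorname{sign}\langle v,w\rangle$. By B.2, its norm on $L^4$ is at most $C$. Plancherel's theorem gives two expressions for $B$:

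$$B(g,h)=\int(H\partial_ug)\,\partial_vh=\int(H\partial_vg)\,\partial_uh.$$

Hence

$$|B(g,h)|\le C\min\big(\|\partial_ug\|_{L^4}\|\partial_vh\|_{L^{4/3}},\ \|\partial_vg\|_{L^4}\|\partial_uh\|_{L^{4/3}}\big).\tag{C.1}$$

Put $A_{j,l}=\{f_{j,l}\ne0\}$ and $a_{j,l}=2^{j+l}|A_{j,l}|$. Consider two pairs of indices $(j,l)$ and $(j',l')=(j+\alpha,l+\beta)$. Since $B$ is symmetric, we may assume $\alpha+\beta\ge0$. The gradient of $f_{j,l}$ vanishes almost everywhere outside $A_{j,l}$, so (C.1) gives

$$\begin{aligned}|B(f_{j,l},f_{j',l'})|&\le C\,2^{\min(j+l',\,l+j')}\,|A_{j,l}|^{1/4}\,|A_{j',l'}|^{3/4}\\&=C\,2^{\min(\alpha,\beta)-\frac34(\alpha+\beta)}\,a_{j,l}^{1/4}\,a_{j',l'}^{3/4}.\end{aligned}$$

The exponent equals $-\frac14|\alpha+\beta|-\frac12|\alpha-\beta|$, which is at most $-\frac14(|\alpha|+|\beta|)$. Therefore, for all pairs of indices,

$$|B(f_{j,l},f_{j',l'})|\le C\,2^{-(|j-j'|+|l-l'|)/4}\,(a_{j,l}+a_{j',l'}).$$

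Summing over both pairs gives $B(f,f)\le C\sum_{j,l}a_{j,l}$. ∎

*Proof of the theorem.* By treating the positive and negative parts separately, we may assume $f\ge0$. By homogeneity, we may assume $K\operatorname{Lip}(f)=1/4$.

Let $u,v$ be independent copies of the vector of Definition 2.3, and set

$$f_{j,l}=D_l^v(D_j^uf).$$

All the infima involved can be restricted to $|t|\le\|f\|_\infty$. Thus $f_{j,l}(x)$ is continuous in $(u,v,x)$, and the quantities below are measurable.

For each $(u,v)$, the $f_{j,l}$ form a finite decomposition of $f$. By (a) and (b),

$$\|\partial_vf_{j,l}\|_\infty\le2^{l+1},\qquad\|\partial_uf_{j,l}\|_\infty\le2\|\partial_uD_j^uf\|_\infty\le2^{j+2}.$$

By (b) again, $K\operatorname{Lip}(D_j^uf)\le1/2$ for every $u$. We can therefore apply (c) to $D_j^uf$ conditionally on $u$, and then to $f$:

$$\mathbb E\,|\{f_{j,l}\ne0\}|\le2\cdot2^{-lr}\,\mathbb E\,|\{D_j^uf\ne0\}|\le4\cdot2^{-(j+l)r}\,|\{f\ne0\}|.$$

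Independence gives $\|w\|_*^2\le\mathbb E|\langle u,w\rangle||\langle v,w\rangle|$. By Tonelli's theorem and Lemma C.2,

$$\int\|w\|_*^2\,|\hat f|^2\,dw\le C\sum_{j,l\ge0}2^{-(j+l)(r-1)}\,|\{f\ne0\}|\le\frac C{(r-1)^2}\,|\{f\ne0\}|.$$

Since $K\operatorname{Lip}(f)=1/4$, this is the claimed inequality. ∎

### C.4. Proof of Theorem 3.1

The first inequality holds by definition. For the second, let $\phi$ be a representation such that $F=\operatorname{Lip}(\phi)$ is square integrable. It is continuous in $x$, and hence jointly measurable.

Fix $a\in\mathbb R^d$ and set $g(x)=\phi(x+a)-\phi(x)$. Then $|g|\le\|a\|F$ and $\operatorname{Lip}(g)\le2F$. Moreover,

$$\mathbb E\,g(x)g(y)=\int e^{i\langle w,x-y\rangle}\,d\mu_a(w),\qquad d\mu_a=2(1-\cos\langle a,w\rangle)\,d\mu.$$

For $R>1$, let $\chi(x)=\min\big(1,(R-\|x\|)_+/\sqrt R\big)$. This function vanishes outside the ball $B_R$ and equals $1$ on $B_{R-\sqrt R}$. The random function $f=\chi g$ satisfies

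$$\operatorname{Lip}(f)\le\big(2+\|a\|/\sqrt R\big)F,\qquad\mathbb E|\hat f(\xi)|^2=\int|\hat\chi(\xi-w)|^2\,d\mu_a(w).$$

The function $|\hat\chi|^2$ is even and $\|\cdot\|_*^2$ is convex. Hence

$$\int\|w+\xi\|_*^2\,|\hat\chi(\xi)|^2\,d\xi\ge\|w\|_*^2\,\|\chi\|_{L^2}^2\ge\|w\|_*^2\,|B_{R-\sqrt R}|.$$

Applying Theorem 2.5 to $f$ and taking expectations, we get

$$|B_{R-\sqrt R}|\int\|w\|_*^2\,d\mu_a\le C\Big(\frac K{r-1}\Big)^2\Big(2+\frac{\|a\|}{\sqrt R}\Big)^2\,\mathbb EF^2\,|B_R|.$$

As $R\to\infty$, the ratio of the two volumes tends to $1$. Thus

$$\int\|w\|_*^2\,d\mu_a\le C\Big(\frac K{r-1}\Big)^2\mathbb EF^2,$$

with a constant independent of $a$. Averaging over $a\sim\mathcal N(0,tI)$ replaces $d\mu_a$ by $2(1-e^{-t\|w\|_2^2/2})\,d\mu$. As $t\to\infty$, the left side increases to $\Lambda_{\mathrm F}(k)^2$. Taking the infimum over $\phi$ completes the proof. ∎

### C.5. Proof of Proposition 3.3

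**The checkerboard features.** The function $f$ vanishes on the walls of the cells and is $1$-Lipschitz for $\ell_\infty$ on each closed cell. It is therefore $1$-Lipschitz on $\mathbb R^d$, which gives $\Lambda(k)\le1$ and $\operatorname{Lip}(\theta_N)\le1$.

Almost everywhere, $\nabla f$ is one of the vectors $\pm e_i$, and by symmetry the index $i$ is uniformly distributed. Parseval's identity gives $\int ww^\top d\mu=I/d$, so $\operatorname{Lip}(\varphi_k)=1$ by (3.1). By Proposition 2.2, $\Lambda(k)\ge1$ and $\mathbb E\operatorname{Lip}(\theta_N)^2\ge1$. This proves the equalities.

**The kernel along an axis.** We may assume $d>6N$, since otherwise the remaining claim is trivial. Let $\rho(t)=\kappa(te_1)/\kappa(0)$. We show that

$$0\le\rho(t)\le1-t/16\qquad\text{for }1/d\le t\le1/6.\tag{C.2}$$

Let $x$ be uniform on $[0,2)^d$, and set

$$\delta=f(x+te_1)-f(x),\qquad m=\min_{i\ge2}\operatorname{dist}(x_i,\mathbb Z).$$

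Then $\mathbb E\delta^2=2\kappa(0)(1-\rho(t))$. The variable $2|f(x)|$ is the minimum of $d$ independent uniform variables on $[0,1]$. Therefore

$$2\kappa(0)=\frac1{(d+1)(d+2)}.$$

With probability $t/2$, the coordinate $x_1$ lies in $\mathbb Z+[-3t/4,-t/4]$. Independently, $m\ge1/(4d)$ with probability $(1-\frac1{2d})^{d-1}\ge1/2$. When both events occur, $f(x)$ and $f(x+te_1)$ have opposite signs and absolute values at least $1/(4d)$. Thus $\mathbb E\delta^2\ge t/(16d^2)$, which gives the upper bound in (C.2).

Given $x_2,\dots,x_d$, the function $f$ is, up to sign, the wave $\tau(x_1)$ clipped at $\pm m$. Its slope is $\pm1$ on a proportion $2m$ of the line and $0$ elsewhere. Conditionally, $|\delta|\le2m$ and $\mathbb E|\delta|\le2mt$, so $\mathbb E\delta^2\le4m^2t$. Also conditionally, $\mathbb Ef^2=m^2-\frac43m^3\ge m^2/3$. Averaging gives $\mathbb E\delta^2\le12t\,\kappa(0)$, that is, $1-\rho(t)\le6t$. This proves (C.2).

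**The Fourier features.** Let $(w_j,b_j)_{j\le N}$ be the parameters of $\theta_N^{\mathrm F}$. Pair this map with the unit vector $N^{-1/2}(1,\dots,1)$ and differentiate at $0$. This gives

$$\operatorname{Lip}(\theta_N^{\mathrm F})\ge\frac{\sqrt{2\kappa(0)}}N\Big\|\sum_j\sin(b_j)\,w_j\Big\|_1.$$

The $w_j$ are independent and symmetric, so replacing $\sin b_j$ by $|\sin b_j|$ does not change the law of the sum. The coordinates of $w_j$ are identically distributed. Jensen's inequality in the phases therefore gives

$$\mathbb E\operatorname{Lip}(\theta_N^{\mathrm F})\ge\frac2\pi\,\frac{d\sqrt{2\kappa(0)}}N\,\mathbb E|S|\ge\frac cN\,\mathbb E|S|,\qquad S=\sum_j\langle w_j,e_1\rangle.$$

The characteristic function of $S$ is $\rho^N$. For $1/d\le t\le1/(6N)$, (C.2) gives $1-\rho(t)^N\ge1-e^{-Nt/16}\ge Nt/32$. Using $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$, we conclude that

$$\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\rho(t)^N}{t^2}\,dt\ge\frac N{16\pi}\log\frac d{6N}.\qquad∎$$

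### C.6. Proof of Theorem 3.2

**Case $1\le p\le2$.** The lower bound is Example 1. For the upper bound, let $\phi$ be a representation of finite cost. By B.1 and Fubini's theorem, there is a point $x$ at which $\phi$ is almost surely differentiable. For $t\ne0$,

$$\int\frac{2(1-\cos tw_i)}{t^2}\,d\mu(w)=\mathbb E\,\frac{(\phi(x+te_i)-\phi(x))^2}{t^2}.$$

Let $t\to0$, using dominated convergence on both sides, and sum over $i$. This gives $\int\|w\|_2^2\,d\mu=\mathbb E\|\nabla\phi(x)\|_2^2$. Since $q\ge2$,

$$\Lambda_{\mathrm F}(k)^2\le2\,\mathbb E\|\nabla\phi(x)\|_2^2\le2\,d^{1-2/q}\,\mathbb E\operatorname{Lip}(\phi)^2.$$

As $1-2/q=2/p-1$, this is the required bound.

**Case $2\le p\le\infty$.** The upper bound follows from Theorem 3.1 and Proposition 2.4.

For the lower bound, let $n=\min(d,\lfloor e^p\rfloor)$, with $n=d$ if $p=\infty$. Let $k$ be the checkerboard kernel in the first $n$ coordinates. Since $\|\cdot\|_\infty\le\|\cdot\|_p$, we have $\Lambda(k)\le1$. On the support of $\mu$,

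$$\|w\|_q\ge n^{-1/p}\|w\|_1\ge\|w\|_1/e.$$

Proposition 3.3 with $N=1$ then gives $\Lambda_{\mathrm F}(k)\ge c\log(n/6)$. We also have $\Lambda_{\mathrm F}(k)^2\ge2\int\|w\|_2^2\,d\mu=2$. Together these bounds give

$$\mathcal G(p,d)\ge c(2+\log n)\ge cM_{p,d}.\qquad∎$$

### C.7. Proof of Corollary 3.5

Let $2\le p<\infty$ and $\Lambda(k)<\infty$. The restrictions of $\kappa$ to the first $d$ coordinates have consistent spectral measures $\mu_d$. By Theorem 3.1 and Proposition 2.4,

$$\int\|w\|_q^2\,d\mu_d\le Cp^2\Lambda(k)^2\qquad\text{for all }d.$$

Kolmogorov's extension theorem gives a finite measure $\mu$ on $\mathbb R^{\mathbb N}$ with these marginals. By monotone convergence, $\int\|w\|_q^2\,d\mu<\infty$, so $\mu$ is carried by $\ell_q$. Its Fourier transform agrees with $\kappa$ on finitely supported vectors, and hence on $E$ by continuity.

Now let $p<2$ or $p=\infty$. By Theorem 3.2, for each $n\ge1$ there is a kernel $k_n$ on some $\mathbb R^{d_n}$ with $\Lambda(k_n)<1$ and $\Lambda_{\mathrm F}(k_n)\ge2^n$. Replacing $\kappa_n$ by $\varepsilon^2\kappa_n(\cdot/\varepsilon)$ changes neither quantity, so we may assume $\kappa_n(0)\le1$.

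Place these kernels on disjoint blocks of coordinates, and set $k=\sum_n2^{-n}k_n$. This kernel is continuous on $E$. Choosing the index $n$ with probability $2^{-n}$, and then a feature of $k_n$, shows that $\Lambda(k)\le1$.

Suppose that $\kappa$ is the Fourier transform of a measure $\mu$. Away from the origin, the marginal of $\mu$ on block $n$ is $2^{-n}$ times the spectral measure of $k_n$. Hence $2\int\|w\|_q^2\,d\mu\ge2^{-n}4^n$ for every $n$, and the integral is infinite. ∎

### C.8. Proof of Theorem 4.1

Consider a map $\theta(x)=\sqrt{2\kappa(0)/N}\,(\cos(\langle w_j,x\rangle+b_j))_{j\le N}$, and let $W$ be the matrix with rows $w_j$. The cosine is $1$-Lipschitz, so

$$\operatorname{Lip}(\theta)\le\sqrt{2\kappa(0)/N}\;\|W\|_{p\to2}.\tag{C.3}$$

Take $w_j=U_jw$ and condition on $w$. Let $g_1,\dots,g_N$ be standard Gaussian vectors, independent of each other and of $W$. Define a matrix $G$ as follows.

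- In case (i), set $G_{ji}=|g_{ji}|\,W_{ji}$. The rows are independent Gaussian vectors with covariance $\operatorname{diag}(\langle w,e_i\rangle^2)$.
- In case (ii), set $G_{ji}=d^{-1/2}\|g_j\|_2\,W_{ji}$. The rows are independent Gaussian vectors with covariance $\|w\|_2^2\,I/d$.

In both cases $\mathbb E[G\mid W]=\gamma W$ with $\gamma\ge\sqrt{2/\pi}$. In case (ii) this uses $\|g_j\|_2\ge d^{-1/2}\|g_j\|_1$.

Let $\sigma(w)$ and $s(w)$ be the quantities of B.4 for these covariances. Jensen's inequality, (B.1) and (C.3) give

$$\mathbb E\operatorname{Lip}(\theta_N^{\mathrm S})^2\le C\int\Big(\sigma(w)^2+\frac{\|s(w)\|_q^2}N\Big)\,d\mu(w).$$

In case (i), $\sigma(w)=\|w\|_2$ and $\|s(w)\|_1=\|w\|_1$. The matrix $\int ww^\top d\mu$ is diagonal, so $\int\sigma^2d\mu=\operatorname{Lip}(\varphi_k)^2$ by (3.1).

In case (ii), $\sigma(w)=d^{-1/p}\|w\|_2$. The matrix $\int ww^\top d\mu$ is scalar, so again $\int\sigma^2d\mu=\operatorname{Lip}(\varphi_k)^2$. For a uniform orthogonal matrix $U$,

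$$\mathbb E_U\|Uw\|_q\ge d^{1/q-1}\,\mathbb E_U\|Uw\|_1\ge\sqrt{2/\pi}\;d^{1/q-1/2}\|w\|_2=\sqrt{2/\pi}\,\|s(w)\|_q.$$

The invariance of $\mu$ then gives $\int\|s(w)\|_q^2\,d\mu\le C\Lambda_{\mathrm F}(k)^2$.

This proves the first inequality of the theorem in both cases. The second follows from (4.1). ∎

### C.9. Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* We pass from $L^2$ to $L^1$ with the Mazur map $a\mapsto a|a|$, as in the proof of Cheeger's inequality. It satisfies

$$(a-b)^2\le2\,\big|a|a|-b|b|\big|\qquad(a,b\in\mathbb R).$$

Let $\phi$ be a representation of finite cost. Fix $t_1,\dots,t_d>0$ and let $Q=\prod_i[0,t_i]$. For $x$ on the face $\{x_i=0\}$ of $Q$,

$$2(\kappa(0)-\kappa(t_ie_i))=\mathbb E(\phi(x+t_ie_i)-\phi(x))^2\le4\,\mathbb E\int_0^{t_i}|\phi\,\partial_{e_i}\phi|(x+te_i)\,dt.$$

Averaging over this face gives

$$\frac{\kappa(0)-\kappa(t_ie_i)}{t_i}\le\frac2{|Q|}\int_Q\mathbb E\big[|\phi(x)|\,|\partial_{e_i}\phi(x)|\big]\,dx.$$

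By the Minkowski and Cauchy–Schwarz inequalities, the $\ell_q$ norm in $i$ of the right side is at most

$$\frac2{|Q|}\int_Q\mathbb E\big[|\phi(x)|\,\|\nabla\phi(x)\|_q\big]\,dx\le2\sqrt{\kappa(0)}\,\big(\mathbb E\operatorname{Lip}(\phi)^2\big)^{1/2}.$$

Take the supremum over the $t_i$ and the infimum over $\phi$. ∎

*Proof of Theorem 4.3.* Here $\mu=\mathcal N(0,\Sigma)$, and (3.1) shows that the number $\sigma$ of B.4 equals $\operatorname{Lip}(\varphi_k)$. The first inequality follows from (C.3) and (B.1).

Taking $t=3/(2s_i)$ in Proposition 4.2 gives $\eta_i\ge\frac23(1-e^{-9/8})s_i\ge\frac25s_i$. Thus $\Lambda(k)\ge\|s\|_q/5$. By Proposition 2.2,

$$2\sqrt2\operatorname{Lip}(\varphi_k)+\sqrt2\,\frac{\|s\|_q}{\sqrt N}\le7\sqrt2\,\Lambda_N(k)\le10\,\Lambda_N(k).\qquad∎$$
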